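# A Memory Bound on Task Confusion in Gaussian Class-Incremental Learning: From Polynomial to Exponential Attenuation at $p^{3/2}$ Bits

Claude

*Autonomous unpublished manuscript*

**Abstract**

A recent theorem bounds task confusion (TC) on a frozen backbone by a multiple of $\exp(-\gamma/8)$, where $\gamma$ is the Mahalanobis margin between tasks. Its heads hold a full $p\times p$ covariance. We determine how much memory this attenuation needs. Our setting has two tasks, each one Gaussian class with polynomially bounded parameters, and an arbitrary learner that carries $m$ bits from the first task to the second. For fixed $\gamma$ and $m=p^\alpha$, the minimax TC gap converges as $p\to\infty$. The limit is $1/2$ for $\alpha<1$, an explicit function $\psi(\gamma)\sim\sqrt{\log\gamma/(\pi e\gamma)}$ for $1<\alpha<3/2$, the normal tail $\Phi(-\sqrt\gamma/2)$ for $3/2<\alpha<2$, and $0$ for $\alpha>2$. So attenuation is only polynomial below $p^{3/2}$ bits, and the constant $1/8$ is optimal between $p^{3/2}$ and $p^2$. For $\gamma$ between a constant and $\sqrt p$, the optimal error exponent has order $\log\gamma+\min\{\gamma,(m\gamma)^{2/3}/p\}$, up to an $O(\log p)$ factor in $m$. The matching learner stores exemplars together with their score vectors. At fixed margin, about $\sqrt p$ such pairs achieve what $o(p)$ random exemplars cannot.

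## 1 Introduction

A class-incremental (class-IL) learner must separate classes that it never observes together. Khademi Nori and Wang [2026] explain the success of pretrained backbones on this problem through the margin

$$\gamma(P_1,P_2):=\Delta^\top\Big(\frac{\Sigma_1+\Sigma_2}{2}\Big)^{-1}\Delta,\qquad \Delta:=\mu_2-\mu_1, \tag{1}$$

between tasks with feature centroids $\mu_i$ and covariances $\Sigma_i$. For Gaussian classes with negligible spread and a common covariance within each task, their Relaxed Infeasibility Theorem makes the TC gap decay as $\exp(-\gamma/8)$.

That theorem supplies the head with the exact metric, which takes order $p^2$ numbers to retain. Yet the margin is witnessed by one vector, $(\Sigma_1+\Sigma_2)^{-1}\Delta$. The difficulty is that this vector depends on the second task, which arrives after the first has been compressed.

**This paper.** We ask what a margin is worth to a learner with $m$ bits of memory. For two Gaussian classes and fixed $\gamma$, the answer in high dimension has four levels.

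| Memory in bits | Limiting minimax TC gap | Decay in $\gamma$ |
|---|---|---|
| $m\ll p$ | $1/2$ | none |
| $p\log p\ll m\ll p^{3/2}$ | $\psi(\gamma)$ | $\sim\sqrt{\log\gamma/(\pi e\gamma)}$ |
| $p^{3/2}\log p\ll m\ll p^2$ | $\Phi(-\sqrt\gamma/2)$ | $e^{-(1+o(1))\gamma/8}$ |
| $m\gg p^2\log p$ | $0$ | no gap remains |

Exponential attenuation begins at a scale strictly between the size of a prototype and the size of a covariance.

**Contributions and findings.** **(1)** The exact limits above (Theorem 3.1). The lower bounds allow any head, generative or discriminative, with unlimited data and computation. **(2)** The memory–exponent trade-off for large $\gamma\le\sqrt p$ (Theorem 3.2). In this range, approaching the exponent $\gamma/8$ costs $p^{3/2}\sqrt\gamma$ bits, up to a logarithm (Corollary 3.3). **(3)** An explicit learner that attains the trade-off (§4), and a quadratic separation between its memory in vectors and that of random replay (Proposition 4.2).

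**Related work.** The Infeasibility Theorem of Khademi Nori and Kim [2024] concerns discriminative training, and generative classifiers escape it. Our bounds show what that escape costs.

The closest lower bound is due to Dagan et al. [2019], who prove that finding a linear separator in one pass needs quadratic memory. Their output must be linear and their data are finite point sets. Chen et al. [2022] allow arbitrary outputs in continual learning, on a specially constructed hypothesis class. Xu [2026] proves a $\Theta(N^{3/2})$ memory law for protective low-rank regression updates in dimension $N$. That law holds at a critical regret tolerance under a rank constraint on the response, and does not concern classification margins. Covariance compression for class-IL heads is developed by Rao et al. [2026] and Voss et al. [2026].

Our lower bound hides a signal in weak noise, as Price and Woodruff [2011] do for sparse recovery. It uses strong data processing with correlated Gaussian inputs, as in Hadar et al. [2019], and the Fisher information argument of Barnes et al. [2020]. The upper bound adapts the range-finding argument of Halko et al. [2011] and uses the linear rule of Anderson and Bahadur [1962].

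## 2 Preliminaries

Task $i\in\{1,2\}$ consists of one class with feature law $P_i=N(\mu_i,\Sigma_i)$ on $\mathbb R^p$. A pair is *admissible* if $|\mu_i|\le p^2$ and $p^{-2}I\preceq\Sigma_i\preceq p^2I$. These bounds serve only to make $O(\log p)$ bits per number sufficient.

**Definition 2.1 ($m$-bit learner).** At stage 1 the learner sees $P_1$ exactly and writes a state $M\in\{0,1\}^m$. At stage 2 it sees $M$ and $P_2$ exactly and outputs a measurable head $f:\mathbb R^p\to\{1,2\}$. Both stages may use a shared random seed at no cost.

The error of the learner, averaged over its seed, and the error of joint training are

$$\mathrm{err}:=\tfrac12\mathbb E\,[P_1(f=2)+P_2(f=1)],\qquad \mathrm{err}^\star:=\tfrac12\int\min(dP_1,dP_2).$$

The *minimax error* and *minimax TC gap* are

$$\mathcal R(p,\gamma,m):=\inf\sup\ \mathrm{err},\qquad \mathcal G(p,\gamma,m):=\inf\sup\ (\mathrm{err}-\mathrm{err}^\star).$$

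The infima run over $m$-bit learners, and the suprema over admissible pairs with margin at least $\gamma$.

| Symbol | Meaning |
|---|---|
| $\varphi_{a,\sigma}$ | Density of $N(a,\sigma^2)$ |
| $\varphi,\ \Phi$ | Standard normal density and distribution function |
| $\lvert x\rvert_S$ | $(x^\top Sx)^{1/2}$ |
| $\gamma_w$ | $2(w^\top\Delta)^2/\lvert w\rvert^2_{\Sigma_1+\Sigma_2}$; its maximum over $w$ is (1) |
| $c,\ C$ | Positive absolute constants, which may change between lines |

Logarithms are natural, and $\|\cdot\|$ is the operator norm.

**Remark 2.2 (Scope).** One class per task gives spread ratio $\nu^M=0$ and scatter ratio $\kappa^{\rm cls}=1$ in the notation of Khademi Nori and Wang [2026]. This is the case in which their Corollary 3.5 gives the constant $1/8$. Our lower bounds persist with several classes per task, for the probability of naming the wrong task. To see this, append an independent unit-variance coordinate in which class $j$ of either task has mean $j\delta$. It carries no information about the task, and $\nu^M\to0$ as $\delta\to0$.

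## 3 Bounded Memory and the Attenuation Thresholds

The polynomial level is the value of a one-dimensional problem:

$$\psi(\gamma):=\sup_{\sigma>0}\ \frac12\int_{\mathbb R}\min\big\{\varphi_{0,\sigma}(s),\ \varphi_{\sqrt{\gamma/2},\,1}(s)\big\}\,ds. \tag{2}$$

**Theorem 3.1 (Exact limits).** *Fix $\gamma>0$, and let $p\to\infty$ with $m=m(p)$.*

1. *If $m=o(p)$, then $\mathcal R$ and $\mathcal G$ tend to $1/2$.*
2. *If $m=\omega(p\log p)$ and $m=o(p^{3/2})$, then both tend to $\psi(\gamma)$.*
3. *If $m=\omega(p^{3/2}\log p)$ and $m=o(p^2)$, then both tend to $\Phi(-\sqrt\gamma/2)$.*
4. *If $m\ge Cp^2\log p$, then $\mathcal G\to0$.*

*Moreover, $\psi(\gamma)\sim\sqrt{\log\gamma/(\pi e\gamma)}$ as $\gamma\to\infty$.*

Part 2 shows that no learner with $o(p^{3/2})$ bits has an exponential guarantee. Part 3 shows that no learner with $o(p^2)$ bits improves the constant $1/8$, even when only its excess over joint training is counted. The next result describes the transition between these two levels.

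**Theorem 3.2 (Memory–exponent trade-off).** *There is an absolute constant $\gamma_0$ with the following property. Let $\gamma_0\le\gamma\le\sqrt p$ and $m\ge p$, and put*

$$\mathcal E:=\log\gamma+\min\Big\{\gamma,\ \frac{(m\gamma)^{2/3}}{p}\Big\}.$$

*Then*

$$\mathcal R(p,\gamma,m)\ge e^{-C\mathcal E}\qquad\text{and}\qquad\mathcal R(p,\gamma,\lceil Cm\log p\rceil)\le e^{-c\mathcal E}.$$

**Corollary 3.3 (Cost of the operational rate).** *Fix $\delta\in(0,1)$ and let $\gamma_0(\delta)\le\gamma\le\sqrt p$. The least $m$ with $\mathcal R(p,\gamma,m)\le e^{-(1-\delta)\gamma/8}$ satisfies*

$$c_\delta\,p^{3/2}\sqrt\gamma\ \le\ m\ \le\ C_\delta\,p^{3/2}\sqrt\gamma\,\log p.$$

**Reading the exponent.** Informally, suppose the two covariances differ by a matrix of relative Frobenius norm $F$, and the learner has kept $k$ vectors. If $F^2\ll k$, the difference is simple enough to reveal the margin direction. If $F^2\gg p/k$, a fraction $k/p$ of the difference already separates the classes. Every $F$ falls in one of these cases once $k\gg\sqrt p$. For smaller $k$, the hard instances have $F^2\approx\sqrt p$ and defeat both strategies. Appendix B proves that they defeat every strategy.

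## 4 Replay with Scores

The learner has three parameters: a sketch size $k$, an accuracy $\varepsilon$, and a switching level $\eta$.

**Stage 1.** Draw independent standard Gaussian matrices $G\in\mathbb R^{p\times k}$ and $G'\in\mathbb R^{p\times\ell}$, where $\ell=\lceil Ck/\varepsilon^2\rceil$. Store

$$\mu_1,\qquad V=\Sigma_1^{-1/2}G,\qquad X=\Sigma_1V,\qquad Y=\Sigma_1^{1/2}G',$$

rounded as in §C.1. The columns of $X$ and $Y$ are centred exemplars. The columns of $-V$ are the scores, or gradients of the log density, at the exemplars in $X$.

**Stage 2.** Form

$$W=\Sigma_2^{-1}X-V,\qquad U=\mathrm{span}(\Sigma_2^{-1}\Delta,\,V,\,W),\qquad\widehat\Sigma=YY^\top/\ell.$$

Let $\widehat\tau$ be the $(k/4)$-th largest eigenvalue of $W^\top(\widehat\Sigma+\Sigma_2)W$, and let $C_1$ be the constant of Lemma C.1. If $\widehat\tau<\eta^2k/(2C_1)$, output the linear rule of largest estimated margin in $U$. Otherwise output the quadratic rule on $U$ specified in §C.3.

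**Proposition 4.1 (Guarantee for replay with scores).** *Let $k$ be a multiple of $32$ with $C\le k\le p$. Let $1/p\le\varepsilon\le1/10$, $\eta>0$ and $\gamma\ge1/p$, and put $\rho:=\max\{1/(1+\eta^2),\,1/(4+4\eta)\}$. The learner uses $O(\varepsilon^{-2}kp\log p)$ bits. On every admissible pair of margin at least $\gamma$,*

$$\mathrm{err}\le\Big(1+\frac1p\Big)\Phi\Big(-\tfrac12\sqrt{(1-3\varepsilon)\rho\gamma}\Big)+C\exp\Big(-c\min\Big\{k,\frac{\eta^2k^2}{p}\Big\}\Big). \tag{3}$$

At fixed margin, $\omega(\sqrt p)$ stored vectors therefore reach the third level of Theorem 3.1. Without the scores, nearly $p$ vectors do not leave the second.

**Proposition 4.2 (Random replay).** *Fix $\gamma>0$. Suppose the state consists of $\mu_1$ and $o(p)$ independent draws from $P_1$, all at infinite precision. For any stage-2 rule, the worst-case error over admissible pairs of margin at least $\gamma$ is at least $\psi(\gamma)-o(1)$.*

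## 5 Limitations and Conclusion

**Limitations.** The upper bounds cover two Gaussian classes with population access, and we do not determine the dependence on the number of classes. The trade-off is matched only for $\gamma\le\sqrt p$, up to constants in the exponent and a logarithm in memory. The lower bounds are worst-case and need different covariances across tasks. If $\Sigma_1=\Sigma_2$ is known, the prototype suffices. We make no claim about any particular backbone.

**Conclusion.** A Mahalanobis margin guarantees polynomial attenuation to a learner that keeps a prototype. In the worst case, further memory brings no asymptotic gain until it reaches order $p^{3/2}$. Past that scale, up to a logarithm, the rate $\exp(-\gamma/8)$ is attainable, and it stays optimal until the memory is quadratic.

## A Standard Inequalities

**(F1)** The Gaussian log-Sobolev inequality states that $\mathrm{Ent}(q)\le\frac12\mathbb E[|\nabla q|^2/q]$ for smooth positive $q$ under the standard Gaussian law. It implies entropy contraction for the Ornstein–Uhlenbeck semigroup [Bakry et al., 2014, Ch. 5], which we use in this form. If $Z\sim N(0,vI)$, and $\xi\sim N(0,v'I)$ is independent of $(M,Z)$, then

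$$I(M;Z+\xi)\le\frac{v}{v+v'}\,I(M;Z).$$

**(F2)** For any two laws, $1-\mathrm{TV}\ge\max\{1-\sqrt{\mathrm{KL}/2},\ \frac12e^{-\mathrm{KL}}\}$ [Tsybakov, 2009, Ch. 2].

The remaining facts follow from Gordon's inequality, Gaussian concentration and the Hanson–Wright inequality [Vershynin, 2018, Ch. 5–8].

**(F3)** For $j\le q$, the singular values of a $q\times j$ standard Gaussian matrix lie within $\sqrt j+x$ of $\sqrt q$ with probability at least $1-2e^{-x^2/2}$.

**(F4)** Let $F$ be a fixed matrix and $G$ a $p\times k$ standard Gaussian matrix. With probability at least $1-2e^{-k}$, every unit vector $\alpha$ satisfies $\big||FG\alpha|-\|F\|_{\rm F}\big|\le C\sqrt k\,\|F\|$.

**(F5)** Let $Q$ be a quadratic form in a standard Gaussian vector, given by a matrix of rank at most $q$ and norm at most $2$. Then $\mathbb P(|Q-\mathbb EQ|\ge qx)\le2e^{-cq\min\{x^2,x\}}$.

## B Proofs of the Lower Bounds

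### B.1 The hard family

Let $n=\lfloor p/2\rfloor$ and write a feature as $(y,z)\in\mathbb R^n\times\mathbb R^n$. For odd $p$, append an independent standard normal coordinate to both classes. The parameters are $a,b,\varsigma>0$ and $t\in[0,1]$, with $tb^2\le1$.

Draw independent $n\times n$ matrices $B$ and $E$ with i.i.d. centred Gaussian entries, of variances $(1-t)b^2/n$ and $tb^2/n$ respectively. Put $A=B+E$, and draw an independent uniform index $J\in[n]$. Subscripts on matrices denote columns. A superscript $\circ$ means that column $J$, or coordinate $J$, is set to zero. With $v_0:=1+tb^2(n-1)/n$, define

$$\begin{aligned}P_1:&\quad y\sim N(0,I), && z\mid y\sim N(Ay,I),\\ P_2:&\quad y_J\sim N(a,\varsigma^2),\ \ y_i\sim N(0,1)\ (i\ne J), && z\mid y\sim N(B^\circ y,v_0I),\end{aligned}$$

where the coordinates of $y$ are independent. The second task reveals a noisy copy of every column of $A$ except $A_J$.

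**Lemma B.1.** *With probability at least $1-Ce^{-cn}$,*

$$\gamma(P_1,P_2)\ge\frac{2a^2}{\varsigma^2+\min\{1,24/b^2\}},$$

*and both covariances have spectrum in $[\min\{1,\varsigma^2\}(1+6b)^{-2},\ \max\{2,\varsigma^2\}(1+6b)^2]$. If $tb^2n\to\infty$, then $\mathbb E\,\mathrm{err}^\star\to0$.*

*Proof.* With the stated probability, $\|B\|\le3b$, $\|E\|\le3\sqrt t\,b$ and $|A_J|^2\ge b^2/2$. Each class is the image of a product Gaussian under a shear. Both shears and their inverses have norm at most $1+6b$, which gives the spectral bounds.

Put $r=z-B^\circ y$. Under $P_1$ we have $r=y_JA_J+E^\circ y+\xi$, with $\xi$ standard Gaussian. Consider the linear functional $y_J-A_J^\top r/|A_J|^2$. Under $P_1$ it has mean $0$ and variance at most $(1+\|E\|^2)/|A_J|^2\le20/b^2$. Under $P_2$ it has mean $a$ and variance at most $\varsigma^2+4/b^2$. This functional and the functional $y_J$ together give the margin bound.

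A head that knows both laws can choose the nearer of $Ay$ and $B^\circ y$ to $z$. Given $y$, it errs with probability at most $\Phi(-|(A-B^\circ)y|/\sqrt8)$. Given $(J,y)$, the vector $(A-B^\circ)y$ has i.i.d. centred Gaussian entries of variance at least $tb^2|y^\circ|^2/n$. Its norm therefore diverges in probability when $tb^2n\to\infty$. ∎

We bound the error averaged over this family, with the learner extended arbitrarily to inadmissible inputs. We may then fix the seed, so that $M$ is a function of $A$ with $H(M)\le m$.

### B.2 Information about the missing column

A direct-sum argument does not apply immediately. The learner could store a sum of columns and later subtract the known ones. The next lemma shows that the noise limits the gain from every such scheme.

**Lemma B.2.** *For $t>0$, $\ \sum_{j}I(M;A_j\mid B_{-j})\le m/t$, where $B_{-j}$ omits column $j$.*

*Proof.* Since $A_j=B_j+E_j$,

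$$I(M;A_j\mid B_{-j})\le I(M;B_j\mid B_{-j})+I(M;E_j\mid B).$$

The columns of $E$ are independent given $B$, so the second terms sum to at most $m$. It remains to bound the sum of the first terms by $m(1-t)/t$. This is trivial for $t=1$, so let $t<1$.

Write $A=(b/\sqrt n)(\sqrt{1-t}\,\beta+\sqrt t\,Z)$, where $\beta$ and $Z$ are the standardised versions of $B$ and $E$. For each state $i$ of positive probability, let $q_i(\beta)=\mathbb P(M=i\mid\beta)$. This function is smooth and positive, and differentiating the Gaussian kernel gives

$$\nabla q_i=\sqrt{(1-t)/t}\ \,q_i\,\zeta_i,\qquad\zeta_i:=\mathbb E[Z\mid M=i,\beta].$$

Jensen's inequality gives $q_ie^{\langle\lambda,\zeta_i\rangle}\le\mathbb Ee^{\langle\lambda,Z\rangle}=e^{|\lambda|^2/2}$ for every $\lambda$. Taking $\lambda=\zeta_i$ yields $|\zeta_i|^2\le2\log(1/q_i)$. Now apply (F1) in each column separately:

$$\sum_jI(M;B_j\mid B_{-j})=\sum_{j,i}\mathbb E\,\mathrm{Ent}_{\beta_j}(q_i)\le\frac12\sum_i\mathbb E\frac{|\nabla q_i|^2}{q_i}\le\frac{1-t}{t}H(M\mid\beta).$$

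Finally, $H(M\mid\beta)\le m$. ∎

### B.3 Reduction to one coordinate

**Lemma B.3.** *For $t>0$, every $m$-bit learner satisfies*

$$\mathbb E\,\mathrm{err}\ge\frac12\int\min\{\varphi(s),\varphi_{a,\varsigma}(s)\}\,\max\Big\{1-\sqrt{D(s)/2},\ \tfrac12e^{-D(s)}\Big\}\,ds, \tag{4}$$

*where*

$$D(s):=\frac{2b^2m}{n}\Big(\frac{s^2}{tn}+t\Big)+\frac{b^4s^4}{2n}+t^2b^4. \tag{5}$$

**Step 1: Conditioning.** The prediction is a function of $s=y_J$ and $O=(J,B^\circ,M,y^\circ,r)$. Let $Q_1^s$ and $Q_2^s$ be the laws of $O$ given $s$ when the test point comes from class 1 and class 2. Then

$$\mathbb E\,\mathrm{err}\ge\frac12\int\min\{\varphi,\varphi_{a,\varsigma}\}(s)\,\big(1-\mathrm{TV}(Q_1^s,Q_2^s)\big)\,ds.$$

By (F2), it suffices to prove $\mathrm{KL}(Q_1^s\|Q_2^s)\le D(s)$.

The tuple $(J,B^\circ,M,y^\circ)$ has the same law under both. Under $Q_2^s$, the residual $r\sim N(0,v_0I)$ is independent of this tuple. Under $Q_1^s$, its law given $(J,B^\circ,y^\circ)$ is $N(0,vI)$, where $v=1+b^2(s^2+t|y^\circ|^2)/n$. Hence, with information computed under $Q_1^s$,

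$$\mathrm{KL}(Q_1^s\|Q_2^s)=I(M;r\mid J,B^\circ,y^\circ)+\mathbb E\,\mathrm{KL}\big(N(0,vI)\,\|\,N(0,v_0I)\big). \tag{6}$$

**Step 2: The variance mismatch.** Use $x-1-\log x\le(x-1)^2/x$ and $v,v_0\ge1$. The last term of (6) is at most

$$\frac n2\,\mathbb E(v-v_0)^2=\frac{b^4}{2n}\big(s^4+2t^2(n-1)\big)\le\frac{b^4s^4}{2n}+t^2b^4.$$

**Step 3: The information term.** Write $r=r_1+r_2$, where $r_1=sA_J+\xi_1$, $r_2=E^\circ y+\xi_2$, and $\xi_1,\xi_2\sim N(0,I/2)$ are independent. Fix $J=j$ and $y^\circ$. Since $r_2$ is independent of $(A_j,\xi_1,B_{-j})$, the chain rule gives

$$I(M;r\mid B_{-j})\le I(M;r_1\mid B_{-j})+I(M;r_2\mid A_j,B_{-j}).$$

By (F1), the right side is at most

$$\frac{2b^2s^2}{n}\,I(M;A_j\mid B_{-j})+\frac{2tb^2|y^\circ|^2}{n}\,I(M;E^\circ y\mid A_j,B_{-j}).$$

By Lemma B.2, the first term averages over $j$ to at most $2b^2s^2m/(tn^2)$.

The information in the second term depends only on the direction of $y^\circ$. Over an orthonormal basis of $n-1$ directions, the vectors $E^\circ y$ are independent given $(A_j,B_{-j})$, so these informations sum to at most $m$. The direction of $y^\circ$ is uniform and independent of its length, and $\mathbb E|y^\circ|^2=n-1$. So the second term averages to at most $2tb^2m/n$. Adding Step 2 gives (5). ∎

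### B.4 Lower bounds in Theorem 3.1

We have $\mathcal R\ge\mathcal G$. It therefore suffices to bound $\mathbb E\,\mathrm{err}$ on a random pair for which $\mathbb E\,\mathrm{err}^\star\to0$, and which is admissible with margin at least $\gamma$ with probability tending to one.

**Part 1.** Choose $u\to\infty$ with $u\le p^{1/4}$ and $um/p\to0$. Let $\mu_1\sim N(0,uI/p)$, $P_1=N(\mu_1,I)$ and $P_2=N(0,I)$. The margin $|\mu_1|^2$ concentrates around $u$, so $\mathbb E\,\mathrm{err}^\star\to0$. As in (6), and by (F1), the divergence between the two joint laws of $M$ and the test point is at most $um/p+u^2/(2p)\to0$. Hence $\mathbb E\,\mathrm{err}\ge1/2-o(1)$.

**Part 2.** Fix $\sigma>0$ and $d>\sqrt{\gamma/2}$. Take $a=d/\sigma$, $\varsigma=1/\sigma$ and $t=n^{-1/2}$. Fix $b$ so large that Lemma B.1 gives margin at least $\gamma$. Then $tb^2n\to\infty$, and for each $s$,

$$D(s)=\frac{2b^2(s^2+1)\,m}{n^{3/2}}+\frac{b^4(s^4+2)}{2n}\to0.$$

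Dominated convergence in (4) and a change of scale give $\liminf\mathbb E\,\mathrm{err}\ge\frac12\int\min\{\varphi_{0,\sigma},\varphi_{d,1}\}$. Let $d\downarrow\sqrt{\gamma/2}$ and take the supremum over $\sigma$.

**Part 3.** Choose $u\to\infty$ with $u\le\sqrt n$ and $um/n^2\to0$. Take $a=\sqrt\gamma$, $\varsigma=t=1$ and $b^2=u/n$. Lemma B.1 gives margin at least $\gamma$, and $tb^2n=u\to\infty$. Again $D(s)\to0$ for each $s$, so

$$\liminf\mathbb E\,\mathrm{err}\ge\tfrac12\int\min\{\varphi,\varphi_{\sqrt\gamma,1}\}=\Phi(-\sqrt\gamma/2).\qquad∎$$

### B.5 Lower bound in Theorem 3.2

Put $L=(m\gamma)^{2/3}/p$. If $L\ge\gamma$, a pair with identity covariances gives $\mathcal R\ge\Phi(-\sqrt\gamma/2)\ge e^{-C\gamma}$. Otherwise take

$$a^2=23^2+L,\qquad b^2=13\gamma/a^2,\qquad\varsigma=1/b,\qquad t=a/\sqrt n.$$

For large $\gamma_0$ we have $1\le b^2\le\gamma$. Since $\gamma\le\sqrt p$ and $n\ge p/3$, we also have $t\le tb^2\le13\sqrt3/23<1$. Outside an event of probability $Ce^{-cn}$, Lemma B.1 shows that the pair is admissible with margin at least $2a^2b^2/25\ge\gamma$.

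Let $s\in[a-\varsigma,a]$. Both densities in (4) are at least $\varphi(a)$ there. Using $m\gamma/p^{3/2}=L^{3/2}\le a^3$,

$$D(s)\le\frac{52\,m\gamma}{a\,n^{3/2}}+\frac{169\gamma^2}{2n}+1\le Ca^2.$$

Hence $\mathbb E\,\mathrm{err}\ge\frac14\varsigma\varphi(a)e^{-Ca^2}\ge e^{-C(\log\gamma+L)}$. This is at least $e^{-C\sqrt p}$, so for large $\gamma_0$ the exceptional event accounts for at most half of it. ∎

### B.6 Proof of Proposition 4.2

Use the parameters $a,b,\varsigma$ of §B.4, Part 2, but with $t=0$. Here $\mu_1=0$, and $M$ consists of $\ell=o(p)$ exemplars $(y^{(i)},z^{(i)})$.

Given $J$, $B^\circ$ and the vectors $y^{(i)}$, the state reveals only $y_J^{(i)}A_J+\xi^{(i)}$, with independent standard Gaussian noises. Therefore

$$I(M;A_J\mid J,B^\circ)=\frac n2\,\mathbb E\log\Big(1+\frac{b^2}{n}\sum_i(y^{(i)}_J)^2\Big)\le\frac{\ell b^2}{2}.$$

Steps 1 and 2 of §B.3 apply unchanged, and now $r=sA_J+\xi$. By (F1), the divergence (6) is at most $b^4(\ell s^2+s^4)/(2n)\to0$. The bound on the error follows as in Part 2. ∎

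## C Proofs of the Upper Bounds

### C.1 Finite precision

Every learner first rounds the entries of $\mu_1$ and $\Sigma_1$ to multiples of $p^{-20}$, obtaining a law $\widetilde P_1$. In coordinates that whiten $P_1$, the mean and covariance move by at most $p^{-17}$ in norm.

The whitened ball of radius $3\sqrt p$ has $P_1$-mass at least $1-e^{-p}$. On it, the log density ratio is $O(p^{-15})$. So for large $p$, every event $F$, and $\gamma\ge1/p$,

$$P_1(F)\le(1+1/p)\widetilde P_1(F)+e^{-p},\qquad\gamma(\widetilde P_1,P_2)\ge(1-1/p)\gamma. \tag{7}$$

We analyse the learners with $P_1$ replaced by $\widetilde P_1$, drop the tilde, and apply (7) at the end.

Round $V$ and $Y$ to the same grid, and then compute $X=\Sigma_1V$ exactly. Abort if an entry of $G$ or $G'$ exceeds $p$ in absolute value, which has probability at most $e^{-p}$. Each stored number then takes $O(\log p)$ bits. The stored matrices satisfy

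$$V=\Sigma_1^{-1/2}\widetilde G,\qquad Y=\Sigma_1^{1/2}\widetilde G',\qquad\|\widetilde G-G\|\le1,\qquad\|\widetilde G'-G'\|\le1.$$

### C.2 An interpolation lemma

**Lemma C.1.** *Fix a $p\times p$ matrix $\Lambda\succeq0$ and a vector $\zeta$. Let $k$ be a multiple of $4$ with $C\le k\le p$. With probability at least $1-Ce^{-ck}$ over $G$, the following holds whenever $\|\widetilde G-G\|\le1$. Let $\tau$ be the $(k/4)$-th largest eigenvalue of $\widetilde G^\top\Lambda\widetilde G$. For every $u\in\mathbb R^p$ there is $\alpha\in\mathbb R^k$ with*

$$\zeta^\top(\widetilde G\alpha-u)=0,\qquad|\widetilde G\alpha-u|_\Lambda^2\le C_1\frac{\tau}{k}\,|u|^2.$$

*Proof.* Put $h=k/4$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\Lambda$, and let $T=\sum_{i>h}\lambda_i$. Let $H_0$ be spanned by the first $h$ eigenvectors, and let $H=H_0+\mathrm{span}(\zeta)$. Writing $\Pi$ for orthogonal projections, set $F_0=\Lambda^{1/2}\Pi_{H_0^\perp}$ and $F=\Lambda^{1/2}\Pi_{H^\perp}$. Both have norm at most $\sqrt{\lambda_h}$, and $\|F\|_{\rm F}^2\le\|F_0\|_{\rm F}^2=T$.

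By (F3) and (F4), the following hold with the stated probability. The perturbation $\widetilde G-G$ is absorbed in the constants.

1. $|\widetilde G^\top x|\ge\sqrt k\,|x|/4$ for all $x\in H$.
2. $|F_0\widetilde G\alpha|\ge\sqrt T-C\sqrt{k\lambda_h}$ for all unit $\alpha$.
3. $\|F\widetilde G\|\le\sqrt T+C\sqrt{k\lambda_h}$.

Since $\Lambda\succeq\lambda_h\Pi_{H_0}$, item 1 gives $\tau\ge k\lambda_h/16$. Since $\Lambda\succeq F_0^\top F_0$, item 2 then gives $T\le C\tau$. So item 3 gives $\|F\widetilde G\|\le C\sqrt\tau$.

By item 1, there is $\alpha$ with $\Pi_H\widetilde G\alpha=\Pi_Hu$ and $|\alpha|\le4|u|/\sqrt k$. The residual $\widetilde G\alpha-u$ lies in $H^\perp$, so it is orthogonal to $\zeta$, and

$$|\widetilde G\alpha-u|_\Lambda=|F(\widetilde G\alpha-u)|\le C\sqrt\tau\,|\alpha|+\sqrt{\lambda_h}\,|u|\le C\sqrt{\tau/k}\,|u|.\qquad∎$$

### C.3 Proof of Proposition 4.1

**Step 1: The good event.** Put $S=\Sigma_1+\Sigma_2$ and $Z=\Sigma_2^{-1}(\Sigma_1-\Sigma_2)\Sigma_1^{-1/2}$, so that $W=Z\widetilde G$. Apply Lemma C.1 with $\Lambda=Z^\top SZ$ and $\zeta=Z^\top\Delta$. Then $\tau$ is the $(k/4)$-th largest eigenvalue of $W^\top SW$.

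The space $U$ has dimension at most $2k+1$ and is independent of $G'$. By (F3), with probability at least $1-Ce^{-ck}$ we have the conclusion of Lemma C.1, the bound $\|\widetilde G\|\le4\sqrt p$, and

$$(1-\varepsilon)|w|^2_{\Sigma_1}\le|w|^2_{\widehat\Sigma}\le(1+\varepsilon)|w|^2_{\Sigma_1}\qquad(w\in U). \tag{8}$$

We work on this event.

**Step 2: The linear branch.** Suppose $\widehat\tau<\eta^2k/(2C_1)$. By (8), $C_1\tau/k\le\eta^2$. Write $\gamma'\ge(1-\varepsilon)\gamma$ for the margin of the rounded pair. For $\theta\ge1$, define

$$w_\theta=(\Sigma_1+\theta\Sigma_2)^{-1}\Delta,\qquad g=w_\theta^\top\Delta,\qquad u=\Sigma_1^{1/2}w_\theta.$$

Then $g\ge\gamma'/(2\theta)$ and $|u|^2\le|w_\theta|_S^2\le g$. Rearranging the definition of $w_\theta$ gives

$$(1+\theta)w_\theta=\Sigma_2^{-1}\Delta-Zu.$$

Take $\alpha$ from Lemma C.1, and set $w=(\Sigma_2^{-1}\Delta-W\alpha)/(1+\theta)\in U$. Then $w-w_\theta=-Z(\widetilde G\alpha-u)/(1+\theta)$, so

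$$w^\top\Delta=g,\qquad|w-w_\theta|_S\le\eta\sqrt g/(1+\theta).$$

For $\theta=1+\eta$, this gives $|w|_S\le2\sqrt g$ and hence $\gamma_w\ge\gamma'/(4+4\eta)$. For $\theta=1$, we have $Sw_1=\Delta$, so $w-w_1$ is $S$-orthogonal to $w_1$. Then $|w|_S^2\le g(1+\eta^2)$ and $\gamma_w\ge\gamma'/(1+\eta^2)$. Thus $U$ contains a direction of margin at least $\rho\gamma'$.

The learner chooses $w\in U$ with $w^\top\Delta=1$ that minimises $\widehat\sigma^2+\sigma_2^2$, where $\widehat\sigma=|w|_{\widehat\Sigma}$ and $\sigma_2=|w|_{\Sigma_2}$. By (8), the minimum is at most $2(1+\varepsilon)/(\rho\gamma')$. It predicts class 2 when $w^\top(x-\mu_1)>\widehat\sigma/(\widehat\sigma+\sigma_2)$. By (8) again, each class is misclassified with probability at most

$$\Phi\Big(-\frac{\sqrt{1-\varepsilon}}{\widehat\sigma+\sigma_2}\Big)\le\Phi\Big(-\frac12\sqrt{\frac{1-\varepsilon}{1+\varepsilon}\,\rho\gamma'}\Big)\le\Phi\Big(-\tfrac12\sqrt{(1-3\varepsilon)\rho\gamma}\Big).$$

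**Step 3: The quadratic branch, unequal variances.** Now suppose $\widehat\tau\ge\eta^2k/(2C_1)$. Put $\bar x=x-\mu_2$ and $U_0=U\cap\Delta^\perp$. For $w\in U_0$, the variable $w^\top\bar x$ is centred under both classes.

Diagonalise the form $\widehat\Sigma$ relative to $\Sigma_2$ on $U_0$. Let $U_+$, $U_-$ and $U_*$ be spanned by the eigenvectors with eigenvalue above $3$, below $1/3$, and in $[1/3,3]$, respectively.

Suppose $U_+$ or $U_-$ has dimension $q\ge k/32$. Evaluate a $\Sigma_2$-orthonormal basis of that space at $\bar x$. The resulting vector is standard Gaussian under $P_2$. By (8), its covariance under $P_1$ is at least $2I$ for $U_+$, and at most $I/2$ for $U_-$. The learner thresholds its squared norm at $3q/2$ or $3q/4$, respectively. By chi-squared tail bounds, the error is at most $2e^{-ck}$.

**Step 4: The quadratic branch, comparable variances.** Otherwise $U_*$ has codimension at most $k/16+1$ in $U$. By (8), the forms $\Sigma_1$ and $\Sigma_2$ are within a factor $4$ of each other on $U_*$.

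Within the span of the first $k/4$ eigenvectors of $W^\top(\widehat\Sigma+\Sigma_2)W$, consider the vectors $\alpha$ with $V\alpha\in U_*$ and $W\alpha\in U_*$. They form a space of dimension $q\ge k/8-2$. Choose an orthonormal basis $\alpha_1,\dots,\alpha_q$ of this space that diagonalises the form $W^\top\Sigma_2W$. Since $\widehat\Sigma\preceq3\Sigma_2$ on $U_*$, the diagonal entries satisfy $K_i\ge\widehat\tau/4$. Define

$$v_i=\frac{V\alpha_i}{4\sqrt p},\qquad w_i=\frac{W\alpha_i}{\sqrt{K_i}},\qquad Q(x)=\sum_{i=1}^q(v_i^\top\bar x)(w_i^\top\bar x).$$

The Gram matrix of the $v_i$ is at most $I$ under $\Sigma_1$ and at most $4I$ under $\Sigma_2$. That of the $w_i$ is at most $4I$ under $\Sigma_1$ and equals $I$ under $\Sigma_2$. Hence (F5) applies to $Q$ under both classes.

The learner can compute both means of $Q$ exactly, because it holds $X=\Sigma_1V$. Since $(\Sigma_1-\Sigma_2)V=\Sigma_2W$,

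$$\mathbb E_1Q-\mathbb E_2Q=\sum_iw_i^\top(\Sigma_1-\Sigma_2)v_i=\sum_i\frac{\sqrt{K_i}}{4\sqrt p}\ge\frac q8\sqrt{\widehat\tau/p}.$$

The learner thresholds $Q$ halfway between its two means. By (F5), the error is at most $2\exp(-c\min\{k,\eta^2k^2/p\})$.

Adding the failure probability of Step 1 and applying (7) gives (3). ∎

### C.4 The prototype learner and the function $\psi$

Put $d=|\Delta|_{\Sigma_2^{-1}}$. A margin of at least $\gamma$ implies $d\ge\sqrt{\gamma/2}$. The statistic

$$s=\Delta^\top\Sigma_2^{-1}(x-\mu_1)/d \tag{9}$$

has law $N(d,1)$ under $P_2$, and law $N(0,\sigma^2)$ under $P_1$ for some $\sigma>0$.

Let $\gamma$ be large and $h=\sqrt{\log\gamma}$. Predict class 2 when $|s-d|\le h$. This rule needs only $\mu_1$ from the first task. For $s>0$ we have $\varphi_{0,\sigma}(s)\le\varphi(1)/s$ for every $\sigma$. So the error is at most

$$\frac{h\,\varphi(1)}{\sqrt{\gamma/2}-h}+\Phi(-h)=(1+o(1))\sqrt{\frac{\log\gamma}{\pi e\gamma}}. \tag{10}$$

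This also bounds $\psi(\gamma)$ from above.

For the reverse bound, take $\sigma=d=\sqrt{\gamma/2}$ in (2). On $|s-d|\le h$ we have $\varphi_{0,\sigma}(s)=(1+o(1))(\pi e\gamma)^{-1/2}$. This is less than $(2\pi\gamma)^{-1/2}\le\varphi_{d,1}(s)$. Integrating over this window proves $\psi(\gamma)\sim\sqrt{\log\gamma/(\pi e\gamma)}$.

### C.5 Upper bounds in Theorem 3.1

**Part 1.** A constant head has error $1/2$.

**Part 2.** Store $\mu_1$ and $\ell$ rounded exemplars, with $\ell\to\infty$ slowly enough to fit the budget. The exemplars estimate the standard deviation $\sigma$ of (9), with $\widehat\sigma/\sigma\to1$ in probability, uniformly over admissible pairs. Apply the likelihood-ratio test between $N(0,\widehat\sigma^2)$ and $N(d,1)$ to $s$. The law $N(0,\widehat\sigma^2)$ approaches $N(0,\sigma^2)$ in total variation, so the error is $\frac12\int\min\{\varphi_{0,\sigma},\varphi_{d,1}\}+o(1)$.

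This integral is non-increasing in $d\ge0$, because the superlevel sets of the two densities are intervals centred at $0$ and $d$. It is also Lipschitz in $d$, uniformly in $\sigma$. With (7), the error is at most $\psi(\gamma)+o(1)$.

**Part 3.** Fix $\varepsilon$, $\eta$ and $K$, and use Proposition 4.1 with $k=32\lceil K\sqrt p\rceil$. The memory is eventually within budget, so

$$\limsup\mathcal R\le\Phi\Big(-\frac12\sqrt{\frac{(1-3\varepsilon)\gamma}{1+\eta^2}}\Big)+Ce^{-c\eta^2K^2}.$$

Let $K\to\infty$, and then $\varepsilon,\eta\to0$.

**Part 4.** Store $\widetilde P_1$ and use the Bayes rule for $(\widetilde P_1,P_2)$. By (7), the gap is $O(1/p)$. ∎

### C.6 Upper bound in Theorem 3.2, and Corollary 3.3

Put $k_0=\min\{m/p,\sqrt{p\gamma}\}\ge1$ and

$$L=(\gamma^2k_0^2/p)^{1/3}=\min\{(m\gamma)^{2/3}/p,\ \gamma\}.$$

Apply Proposition 4.1 with $\varepsilon=1/10$, $\eta=\gamma/L\ge1$, and the least permitted $k\ge k_0$. Such a $k$ exists because $k_0\le p^{3/4}$, and the memory is $O(m\log p)$.

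We have $\rho\gamma\ge L/8$ and $\eta^2k^2/p\ge L$. Also $k\ge L$, since $\gamma^2\le p$ gives $L\le k_0^{2/3}$. So (3) is at most $Ce^{-cL}$.

The prototype learner also fits the budget. By (7) and (10), its error is at most $\gamma^{-1/3}$ for large $\gamma_0$. The better of the two bounds is at most their geometric mean, which is at most $e^{-c(L+\log\gamma)}$ for large $\gamma_0$. This completes the proof of Theorem 3.2.

For the upper bound of Corollary 3.3, take $\varepsilon=\delta/10$, $\eta^2=\delta/2$ and $k=32\lceil K_\delta\sqrt{p\gamma}\rceil$. For $K_\delta$ large, (3) is at most

$$\tfrac12(1+1/p)\,e^{-(1-\delta)\gamma/8}+Ce^{-\gamma}.$$

For large $\gamma_0(\delta)$ we have $k\le p$, and this expression is at most $e^{-(1-\delta)\gamma/8}$.

For the lower bound, note that §B.5 holds for every $m$. The target error forces $C\big(\log\gamma+(m\gamma)^{2/3}/p\big)\ge(1-\delta)\gamma/8$. For large $\gamma_0(\delta)$ this gives $m\ge c_\delta\,p^{3/2}\sqrt\gamma$. ∎
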